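# THE ACCURACY OF SEARCH DIRECTIONS NEEDED FOR THE CONJUGATE GRADIENT RATE

Claude

*Autonomous unpublished manuscript*

A smooth, strongly convex function with condition number $\kappa$ is to be minimized by exact searches in the span of supplied directions. The direction supplied at a point is a fixed function of that point, and lies within an angle $\theta$ of the gradient line. For $\theta=0$, order $\sqrt\kappa$ directions halve the error in any dimension. We show that this order persists for $\theta\le c/(\log\kappa)^2$ if rounds of simultaneous requests are counted. If single directions are counted, a randomized procedure attains it, in expectation, for $\theta\le c/(\log\kappa)^3$. Under either count it is lost once $\theta\ge(\log\log\kappa)^5/(\log\kappa)^2$. Quadratic functions tolerate $\theta=c/\log\kappa$, and so are not the hardest case.

*Key words and phrases.* Search directions, conjugate gradients, relative gradient error, oracle complexity, randomized procedures.

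## 1. Introduction.

Kushner and Gavin (1973) organized stochastic approximation as a succession of line searches, in order to bring it closer to fast deterministic schemes such as conjugate gradients and Partan. They proved convergence under one condition on the directions, a bound on their angle with the gradient which holds with positive probability. Their theorem leaves open whether such directions can deliver the speed which motivated the method. The question arises even when the searches are free of noise and the angle bound always holds, and we study it in that form.

Searching along each direction as it comes halves the error in order $\kappa$ steps (de Klerk, Glineur and Taylor (2017)). Conjugating the directions need not help (Knyazev and Lashuk (2007)).

Much work has gone into finding the largest relative gradient error compatible with order $\sqrt\kappa$ steps. See Gannot (2022) and Vasin, Gasnikov, Dvurechensky and Spokoiny (2023). Kornilov et al. (2023) obtained a tolerance of order $\kappa^{-1/2}$. A bound for convex functions reported by Tyurin et al. (2026) gives $\kappa^{-1/4}$ after restarting. These methods use no function values, whereas ours use exact searches. In the other direction, Vasin and Gasnikov (2026) derived lower bounds from quadratic examples by potential theory.

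We show that with exact searches the tolerance is a power of $1/\log\kappa$. When rounds are counted, the critical angle is
$$\theta=(\log\kappa)^{-2+o(1)}.$$
When single directions are counted, it lies between $c(\log\kappa)^{-3}$ and $(\log\kappa)^{-2+o(1)}$. We do not close this second gap.

The lower bound also applies to all linear-span methods with relatively inexact gradients. It cannot be obtained from quadratics. At $\theta=c/\log\kappa$ every quadratic is handled with $O(\sqrt\kappa)$ directions, while some convex functions require $\sqrt\kappa\exp\{(\log\kappa)^{1/2-o(1)}\}$.

## 2. Description of the procedures.

The dimension $r$ is arbitrary. We impose two conditions.

**(A1)** The function $f$ is $\mu$-strongly convex on $R^r$, and its gradient is $L$-Lipschitz. The numbers $\mu$ and $L$ are given, and $\kappa=L/\mu$.

**(A2)** A fixed Borel map $d(\cdot)$ assigns to each point a unit vector such that
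$$|\langle d(x),\nabla f(x)\rangle|\ge|\nabla f(x)|\cos\theta .$$

Condition (A2) is the direction condition of Kushner and Gavin, with their constants $\gamma_1=\cos\theta$ and $\gamma_2=1$. The errors in the directions may be systematic.

A vector is *known* if it is a linear combination of the directions received so far. Initially only the starting point $0$ is known. A *call* obtains $d(x)$ at a known point $x$. A *round* consists of finitely many simultaneous calls. Between rounds, a procedure may use the restriction of $f$ to the known vectors in any way, at no charge. In particular it may search exactly along known lines and subspaces. Its output must be known.

Write $\operatorname{gap}(x)=f(x)-\min f$. Consider the procedures, possibly randomized, whose output $X$ satisfies
$$E\operatorname{gap}(X)\le\tfrac12\operatorname{gap}(0) \tag{2.1}$$
whenever (A1) and (A2) hold. Let $R(\kappa,\theta)$ be the infimum of their worst-case expected numbers of rounds. Define $Q(\kappa,\theta)$ in the same way for calls. Then $R\le Q$, and both are nondecreasing in $\theta$. For $\theta=0$ both are of order $\sqrt\kappa$ (Nemirovsky and Yudin (1983)).

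## 3. The main theorems.

**THEOREM 1.** *There is an absolute constant $c>0$ such that the following hold for $\kappa\ge3$, under* (A1) *and* (A2).

(a) *If $\theta\le c/(\log\kappa)^2$, a deterministic procedure achieves* (2.1) *in at most $200\sqrt\kappa$ rounds, with at most $200\kappa^{3/2}$ calls in all.*

(b) *If $\theta\le c/(\log\kappa)^3$, a randomized procedure achieves* (2.1) *with at most $200\sqrt\kappa$ calls in expectation.*

**THEOREM 2.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $\kappa$ and $(\log\kappa)^{-2}\le\theta\le1$,*
$$R(\kappa,\theta)\ge\frac{\sqrt\kappa}{(\log\kappa)^{18}}\exp\left\{\frac{c_0\sqrt\theta\,\log\kappa}{(\log\log\kappa)^{5/4}}\right\}.$$
*In particular, if $\theta\ge(\log\log\kappa)^5/(\log\kappa)^2$, then $R/\sqrt\kappa$ and $Q/\sqrt\kappa$ eventually exceed every power of $\log\kappa$.*

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. If* (A1) *and* (A2) *hold, $f$ is quadratic, $\kappa\ge3$ and $\theta\le c/\log\kappa$, then a deterministic procedure achieves* (2.1) *with at most $200\sqrt\kappa$ calls.*

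*Remarks and outline of proof.* Repeating any of these procedures $n$ times reduces the expected gap by the factor $2^{-n}$.

The upper bounds start from the orthogonality argument of Nemirovsky and Yudin (1983). Gradients at successive subspace minima are orthogonal, so their average is short. A short average certifies that the gap is small. Systematic errors spoil this argument because they do not cancel in the average.

We therefore measure the averages afresh, over blocks of $2,4,8,\ldots$ steps. For a block of $m$ steps this is a smaller minimization problem, costing about $m/\theta$. It changes the average by a relative amount of about $\theta$. In (a) the measurements run concurrently with the main search, and their delay causes a relative loss of $\sqrt\theta$ at each of about $\log\kappa$ scales. In (b) only a random sample of blocks is measured.

The sampling is a randomized telescoping device of the kind in Rhee and Glynn (2015), used for proximal points by Asi et al. (2021). We also use the recursive regularization of Allen-Zhu (2018).

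The lower bound starts from a smoothed version of $\max_k(x_k-k)$, as in Guzmán and Nemirovski (2015). This function discloses one coordinate per round. At each of many scales we move a fraction $\epsilon$ of its gradient into a flat average of coordinates far ahead. Each move lowers the curvature by the factor $1-\epsilon$.

The flat part can be left out of the supplied direction as long as the rest of the gradient is concentrated. A procedure could spread out the rest by arranging ties in the maximum. We add terms which confine such ties to a fraction of about $\epsilon^2$ of the relevant positions. The omitted part then has relative length about $\epsilon^2$.

## 4. Proofs of the upper bounds.

**PROOF OF THEOREM 1.** Let $\ell$ be the logarithm of the original condition number. Put $\alpha=c\ell^{-2}$ in case (a) and $\alpha=c\ell^{-3}$ in case (b). *Cost* means the number of rounds in (a) and the expected number of calls in (b). The letter $C$ denotes absolute constants which do not depend on $c$, and $c$ is taken sufficiently small.

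*Part 1. The inductive statement.* A *problem* consists of a function $F$ satisfying (A1) on a Euclidean space, and a map $u$ with
$$|u(y)-\nabla F(y)|\le\alpha|\nabla F(y)|+\delta . \tag{4.1}$$
The function is available at known points. Evaluating $u$ at a known point takes one call and yields a known vector. The procedure is not told $\delta$. The original task is a problem with $\delta=0$ and $u(x)=\langle\nabla f(x),d(x)\rangle d(x)$.

The origin may be moved to any known point. Two further operations produce new problems.

(i) For a subspace $W$ of known vectors, put $F_W(y)=\min_{w\in W}F(y+w)$ on $W^\perp$. Its gradient is $\nabla F$ at the minimizing point, and is orthogonal to $W$. Let $u_W(y)$ be the projection on $W^\perp$ of $u$ at that point. The constants $L,\mu,\alpha,\delta$ are unchanged.

(ii) For known $p,z$ and $\nu>0$, put $G(y)=F(y)-\langle p,y\rangle+\frac\nu2|y-z|^2$, and modify $u$ by the gradient of the added terms. Let $y^*$ minimize $G$. Then $\nabla G(y)=\nabla F(y)-\nabla F(y^*)+\nu(y-y^*)$. Monotonicity of $\nabla F$ gives $|\nabla F(y)-\nabla F(y^*)|\le|\nabla G(y)|$. Hence (4.1) holds for $G$ with the same $\alpha$, and with $\delta+\alpha|\nabla F(y^*)|$ in place of $\delta$.

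We prove the following statement by induction on $\lfloor\log_2\kappa\rfloor$.

**(P)** *For problems with $L/\mu=\kappa\le e^\ell$, a procedure of cost at most $200\sqrt\kappa$ returns a point $y$ with $F(y)\le F(0)$ and*
$$E\operatorname{gap}(y)\le\tfrac12\operatorname{gap}(0)+2500\,\delta^2/\mu .$$
*In case* (a) *it is deterministic and makes at most $200\kappa^{3/2}$ calls.*

Only problems with condition number at most $\kappa/2$ will be used, and none will be used for small $\kappa$. For such problems, three successive applications of (P) give
$$E\operatorname{gap}(y)\le\tfrac18\operatorname{gap}(0)+5000\,\delta^2/\mu . \tag{4.2}$$

*Part 2. Points with small gradient.* Consider a problem $G$ with modulus $1/s$, Lipschitz constant $1+1/s$ and additive error $\delta'$, where $2\le1+s\le\kappa/2$. Let $\Gamma$ be its gap at $0$. We show that, at cost $C\sqrt s$, one can find $\tilde y$ with
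$$G(\tilde y)\le G(0),\qquad E|\nabla G(\tilde y)|^2\le C(\Gamma/s+\ell^2\delta'^2). \tag{4.3}$$

Put $\nu_i=2^i/s$, $n=\lceil\log_2s\rceil\le2\ell$, $G_0=G$ and $y_0=0$. For $i<n$, obtain $y_{i+1}$ by applying (4.2) to $G_i$ from the point $y_i$. Then set
$$G_{i+1}(y)=G_i(y)+\tfrac12\nu_i|y-y_{i+1}|^2 .$$
The function $G_i$ has modulus $\nu_i$ and Lipschitz constant $1+\nu_i$. The costs therefore sum to at most $C\sqrt s$. In case (a) the calls number at most $Cs^{3/2}$.

The values $G_i(y_i)$ are nonincreasing. Put $\rho_i^2=\nu_i(G_i(y_i)-\min G_i)$. If $G_i(y)\le G_i(y_i)$, then $G_l(y)\le G_l(y_l)$ for each $l\le i$. Strong convexity gives $|y-y_l|\le2\sqrt2\,\rho_l/\nu_l$, and hence
$$|\nabla G(y)-\nabla G_i(y)|\le\sqrt2\textstyle\sum_{l\le i}\rho_l . \tag{4.4}$$
Apply this at the minimizer of $G_i$. By (ii), the additive error of $G_i$ is at most $\delta'+\sqrt2\,\alpha\sum_{l\le i}\rho_l$.

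Let $\|\cdot\|$ be the root mean square, and put $\Sigma=\sum_{i\le n}\|\rho_i\|$. By (4.2),
$$\|\rho_{i+1}\|\le\tfrac12\|\rho_i\|+100(\delta'+\sqrt2\,\alpha\Sigma).$$
Since $n\alpha$ is small, summation gives $\Sigma\le C(\rho_0+n\delta')$. Finally, $\nu_n\ge1$ implies $|\nabla G_n(y_n)|\le2\rho_n$. Together with (4.4), this proves (4.3) for $\tilde y=y_n$.

*Part 3. The search and its corrections.* Scale so that $L=1$. Let $N$ be the power of two in $[50\sqrt\kappa,100\sqrt\kappa)$, and put
$$\Delta=\operatorname{gap}(0),\qquad \mathcal E=\Delta+N^2\delta^2 .$$

Start with $V_0=\{0\}$. Let $x_k$ minimize $F$ on $V_k$, so that $g_k=\nabla F(x_k)$ is orthogonal to $V_k$. For $k<N$, take the component of $u(x_k)$ orthogonal to $V_k$, and let $Y_k$ be the projection of $g_k$ on its span. A directional derivative determines $Y_k$. By (4.1),
$$|Y_k-g_k|\le\alpha|g_k|+\delta,\qquad\text{so}\qquad |Y_k-g_k|\le2\alpha|Y_k|+2\delta. \tag{4.5}$$
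The space $V_{k+1}$ is spanned by $V_k$, $Y_k$ and certain corrections, whose schedule is given in Part 5. The output is $x_N$. The $Y_k$ are pairwise orthogonal, and $F(x_{k+1})\le F(x_k-Y_k)\le F(x_k)-\frac12|Y_k|^2$. Thus
$$\textstyle\sum_k|Y_k|^2\le2\Delta . \tag{4.6}$$

Let $J$ be the largest positive integer with $2^J\le\alpha^2N$, or $0$ if there is none. Then $J\le\ell$. For $0\le j\le J$, divide $\{0,\ldots,N-1\}$ into consecutive *blocks of level $j$*, of length $m=2^j$.

To a block $B$ with first index $k$ we attach vectors $Y_B,g_B$ orthogonal to $V_k$, and a number $D_B\ge0$, such that
$$F(y)\ge F(x_k)-D_B+\langle g_B,y\rangle\qquad\text{for all }y. \tag{4.7}$$
Only $Y_B$ is to be computed. At level $0$ take $Y_k$, $g_k$ and $D_B=0$.

At level $j\ge1$, let $p,\bar g,\bar D$ be the averages of these three quantities over the two halves of $B$. Put $W=V_k$ and $s=m^2/\alpha^2$, and define on $W^\perp$
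$$G_B(y)=F_W(y)-\langle p,y\rangle+|y|^2/(2s).$$
Its condition number is at most $1+s\le1+\alpha^2N^2\le\kappa/2$. Let $y^*$ be its minimizer and $\Gamma_B$ its gap at $0$. Averaging (4.7) over the two halves gives
$$\Gamma_B\le\bar D+F(x_k)-F(x_{k+m/2})+\tfrac12s|p-\bar g|^2 . \tag{4.8}$$
By strong convexity,
$$|y^*|^2\le2s\Gamma_B,\qquad |y|^2\le8s\Gamma_B\quad\text{if }G_B(y)\le G_B(0). \tag{4.9}$$
By (ii), $G_B$ has additive error $\delta_B=\delta+\alpha|p-y^*/s|$.

If $j<J$, apply (4.2) to $G_B$, obtaining $\hat y$, and set
$$Y_B=p-\hat y/s,\qquad g_B=p-y^*/s,\qquad D_B=\Gamma_B .$$
Then (4.7) follows from $G_B(y)\ge G_B(y^*)+|y-y^*|^2/(2s)$.

If $j=J$, apply Part 2 to $G_B$, and set
$$Y_B=u_W(\tilde y),\qquad g_B=\nabla F_W(\tilde y),\qquad D_B=F_W(0)-F_W(\tilde y)+\langle g_B,\tilde y\rangle .$$
Here (4.7) is the tangent inequality. The pair $Y_B,g_B$ satisfies (4.5), which keeps the constant in (P) from growing with the recursion.

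In both cases the *correction* is $w_B=m(Y_B-p)$. By telescoping,
$$mY_B=\sum_{i\in B}Y_i+\sum_{B'\subseteq B}w_{B'}, \tag{4.10}$$
where the last sum is over blocks of positive level.

*Part 4. The corrections are small.* Let $E_j$ denote the expectation of the average over the blocks of level $j$. Put $\omega_j=\mathcal E/(2^jN)$. We prove by induction on $j$ that
$$E_j|Y_B|^2\le9\omega_j, \tag{4.11}$$
and, for $j\ge1$, that
$$\sum_{B\text{ of level }j}E|w_B|^2\le\beta_j^2\,\mathcal E . \tag{4.12}$$
Here $\beta_j=C_1\alpha$ for $j<J$ and $\beta_J=C_1\ell\alpha$, with $C_1$ absolute.

At level $0$, (4.11) follows from (4.6). In this part we deduce (4.12) from (4.11) at the lower levels. Part 5 completes the induction.

When $J\ge1$ we have $\delta^2\le\alpha^2\omega_j$ for all $j\le J$. Define
$$\gamma_j=\frac{E_j\Gamma_B}{s\alpha^2\omega_j},\qquad e_j=\frac{E_j|Y_B-g_B|^2}{\alpha^2\omega_j},\qquad\gamma_0=0 .$$
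By (4.5) and (4.6), $e_0\le24$. The decreases of $F$ in (4.8) sum to at most $\Delta$ over the blocks of one level. Since $s\alpha^2\omega_j=m\mathcal E/N$, it follows that
$$\gamma_j\le\tfrac12\gamma_{j-1}+1+e_{j-1}.$$

By (4.11) at level $j-1$, $E_j|p|^2\le18\omega_j$. With (4.9), this gives
$$E_j\delta_B^2\le(57+6\alpha^2\gamma_j)\alpha^2\omega_j\le60\alpha^2\omega_j,$$
provided that $\alpha^2\gamma_j\le\frac12$. For $j<J$, the quantity $|Y_B-g_B|^2$ is at most $2/s$ times the gap of $G_B$ at $\hat y$. Thus (4.2) gives
$$e_j\le\tfrac14\gamma_j+6\cdot10^5 .$$
These recursions yield $\gamma_j\le3\cdot10^6$ at each successive level, so the proviso holds for small $c$.

For $j<J$, (4.9) now gives $E_j|Y_B-p|^2\le8\gamma_j\alpha^2\omega_j$. This is (4.12).

For $j=J$ we have
$$g_B-p=\nabla G_B(\tilde y)-\tilde y/s,\qquad |Y_B-p|\le2|g_B-p|+\alpha|p|+\delta .$$
By (4.3) and (4.9), $E_J|Y_B-p|^2\le C\ell^2\alpha^2\omega_J$, which is again (4.12).

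Direct substitution also gives $D_B\le\Gamma_B+|\nabla G_B(\tilde y)|\,|\tilde y|$ at level $J$. Therefore
$$E_JD_B\le C\ell\,2^J\mathcal E/N\le C\ell\alpha^2\mathcal E\le\mathcal E/16 . \tag{4.13}$$
The final bound in (4.13) is trivial if $J=0$.

*Part 5. The schedule.* Put $\beta=\sum_{j=1}^J\beta_j\le C\ell\alpha$. Once the values for its two halves are available, $Y_B$ costs at most $C_2m/\alpha$, with $C_2$ absolute. Let $\bar Y$ be the average of the $Y_B$ of level $J$. Along with (4.11) we shall obtain
$$E|\bar Y|^2\le9\mathcal E/N^2 . \tag{4.14}$$

*Case* (a). Step $k$ of the search occupies round $k+1$. Concurrently, the computation of each $Y_B$ begins as soon as its halves are finished. By induction on the level, it ends by round $k+\Lambda m$, where $k$ is the first index of $B$ and $\Lambda=\lceil1+2C_2/\alpha\rceil$. Include $w_B$ in $V_{k+\Lambda m}$. Computations unfinished after round $N$ are abandoned, and are completed only for the analysis. The cost is thus $N$.

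Each $w_B$ is orthogonal to the space $V_k$ at the start of its block. Hence corrections of the same level which are at least $\Lambda$ blocks apart are orthogonal. Splitting into $\Lambda$ residue classes gives $|\sum w_B|^2\le\Lambda\sum|w_B|^2$ for any set of blocks of one level.

By (4.6), (4.10), Minkowski's inequality and (4.12) at levels up to $j$,
$$\Big(\sum_{B\text{ of level }j}|mY_B|^2\Big)^{1/2}\le(\sqrt2+\beta\sqrt\Lambda)\sqrt{\mathcal E}.$$
Since $\beta\sqrt\Lambda\le C\ell\sqrt\alpha\le1$, this proves (4.11). The same estimate for the whole index set proves (4.14).

The number of calls is at most
$$N+C\sum_{j=1}^JN2^{-j}(2^j/\alpha)^3\le N+C\alpha N^3\le200\kappa^{3/2}.$$

*Case* (b). When a block $B$ of level $j\ge1$ ends, draw an independent indicator $\xi_B$ with mean $q_j=\beta\beta_j$. If $\xi_B=1$, compute $Y_{B'}$ for all blocks $B'\subseteq B$ for which this has not been done, and include $w_B$ in $V_{k+m}$.

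Give each block its own independent random numbers for its computation. Since $u$ is a fixed map, $Y_B$ does not depend on when it is computed. For the analysis we may therefore suppose that every $Y_B$ is computed just before $\xi_B$ is drawn. Blocks are taken in order of their last index, and then of their level.

The expected number of calls actually made is at most
$$N+\sum_{j=1}^J q_j\,\frac N{2^j}\cdot\frac{jC_22^j}{\alpha}\le N(1+C\ell\beta^2/\alpha)\le N(1+C\ell^3\alpha)\le2N .$$

Put $Z_B=Y_k$ at level $0$. For a block of level $j$ with halves $B_1,B_2$, put
$$Z_B=Z_{B_1}+Z_{B_2}+\xi_Bw_B/q_j .$$
Then $Z_B$ is orthogonal to $V_k$ and lies in $V_{k+m}$. The $Z_B$ of disjoint blocks are therefore orthogonal. Also $\xi_B$ is independent of $(Z_{B_1},Z_{B_2},w_B)$. Write $z_j^2\mathcal E$ for the sum of $E|Z_B|^2$ over level $j$. Then
$$z_0^2\le2,\qquad z_j^2\le z_{j-1}^2+2\beta_jz_{j-1}+\beta_j^2/q_j .$$
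Since $\beta\le\frac14$ and $\sum\beta_j^2/q_j\le1$, we obtain $z_j\le2$.

By (4.10), $Z_B-mY_B$ is the sum of the terms $(\xi_{B'}/q_i-1)w_{B'}$ over $B'\subseteq B$, where $i\ge1$ is the level of $B'$. In the stated order these terms are martingale differences. Their second moments, over all blocks of levels up to $j$, sum to at most $\mathcal E$. Minkowski's inequality gives (4.11), and likewise (4.14).

*Part 6. Conclusion.* Let $g$ and $D$ be the averages of $g_B$ and $D_B$ over level $J$. Since $2^J>\alpha^2N/2$, we have $\alpha^2\omega_J\le2\mathcal E/N^2$. By (4.5) at level $J$, (4.11) and (4.14),
$$(E|g|^2)^{1/2}\le3\sqrt{\mathcal E}/N+6\alpha\sqrt{\omega_J}+2\delta\le14\sqrt{\mathcal E}/N .$$
The minimizer of $F$ has norm at most $\sqrt{2\kappa\Delta}$. Evaluating the average of (4.7) there gives
$$\operatorname{gap}(x_N)\le D+|g|\sqrt{2\kappa\Delta}\le D+\Delta/4+2\kappa|g|^2 . \tag{4.15}$$
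By (4.13) and the choice of $N$,
$$E\operatorname{gap}(x_N)\le\Delta/4+\mathcal E/4\le\Delta/2+2500\,\kappa\delta^2 .$$
This proves (P), and the theorem. ∎

**PROOF OF THEOREM 3.** Take $\alpha=c/\ell$ and $\delta=0$. Run the search of Part 3 with blocks of all levels up to $J=\log_2N$.

Let $g_B$ now be the average of the $g_i$, $i\in B$. Since $f$ is quadratic, $g_B$ is the gradient at the average of the $x_i$. One call there, projected orthogonally to $V_k$, gives $Y_B$ with $|Y_B-g_B|\le\alpha|g_B|$. Make this call as soon as $B$ ends, and include $w_B$ in $V_{k+m}$. There are fewer than $2N$ calls.

We have $|Y_B-p|\le2\alpha(|Y_{B_1}|+|Y_{B_2}|)$. Thus (4.11) at level $j-1$ gives (4.12) with $\beta_j=17\alpha$. Since $17\alpha J\le1$, case (a) of Part 5 applies with $\Lambda=1$. It gives $|g_B|\le6\sqrt\Delta/N$ for the single block of level $J$. Now (4.15) holds with $g=g_B$ and $D=0$, and (2.1) follows. ∎

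## 5. Proof of the lower bound.

**PROOF OF THEOREM 2.** The notation starts afresh. Let $m\ge16$ be a power of two, and let $h,J,n$ be positive integers. Put
$$H=hm,\qquad K=(h+1)m,\qquad\eta=1/(h+1),\qquad\epsilon=2^{-n-2}.$$
The parameters are chosen in Part 5, and will satisfy
$$\epsilon\le1/100,\qquad J\le h,\qquad nJ+1\le\epsilon^2m . \tag{5.1}$$

*Part 1. The function.* For $\tau\ge0$ and a finite list $v$, define
$$\operatorname{smax}_\tau(v)=\max_p\{\langle p,v\rangle+\tfrac12\tau(1-|p|^2)\},$$
where $p$ ranges over probability vectors. This function is convex and nondecreasing, and lies between $\max v$ and $\max v+\tau/2$. For $\tau>0$ its gradient is the maximizing $p$, which is $1/\tau$-Lipschitz in $v$. Call an entry *active* if it is within $\tau$ of $\max v$. The optimality conditions show that only active entries receive positive weight.

We define linear forms $A_j$ and functions $\Phi_j^\lambda$, $\lambda\ge0$, on $R^{K^j}$. For $j=0$, both are the identity.

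Cut $x\in R^{K^{j+1}}$ into consecutive *pieces* $x^0,\ldots,x^{K-1}$ of length $K^j$. Collect their indices into $h+1$ consecutive *groups* of size $m$. For $a<H$, let the *tail* $T_a$ be the average of $A_j(x^c)$ over the group following that of $a$. Put
$$A_{j+1}(x)=\frac1H\sum_{a<H}\big[(1-\epsilon)A_j(x^a)+\epsilon T_a\big].$$

Let $\Phi^\lambda_{j+1}$ be $\operatorname{smax}_\tau$, with $\tau=\epsilon^2\eta\lambda K^j$, of all the terms
$$U_a=(1-\epsilon)\Phi^\lambda_j(x^a)+\epsilon T_a-\lambda K^ja,\qquad 0\le a<H,$$
and
$$\begin{aligned}U_{abc}={}&(\tfrac34-\epsilon)\Phi_j^\lambda(x^a)+\tfrac14\Phi_j^{\lambda/2}(x^b)+\epsilon\,\Phi_j^{4\epsilon\lambda}(x^c)\\&-\lambda K^j\big[a+\tfrac18(b-a)+4\epsilon^2(c-a)+1\big],\end{aligned}$$
where $0\le a<b<H$ and $a\le c<H$. There are at most $K^3$ terms.

The following facts hold for $j\le J$, by induction.

The coefficients of $A_j$ form a probability vector. Each piece gets weight at most $1/H$, so these coefficients are at most $H^{-j}\le eK^{-j}$.

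Each $\Phi_j^\lambda$ is convex. For $\lambda>0$ it is differentiable, and its gradient is a probability vector. Also $\Phi_j^\lambda(0)=0$; for $\lambda>0$ this is because only $U_0$ is active at $0$.

The constant subtracted in any term is at most $\lambda K^{j+1}$, and a maximum dominates an average. Hence
$$|\Phi_j^\lambda-\Phi_j^0|\le2\lambda K^j,\qquad\Phi_j^0\ge A_j . \tag{5.2}$$

Next we bound the curvature. Suppose that $\nabla\Phi_j^\lambda$ is $L_j/\lambda$-Lipschitz for every $\lambda>0$, starting with $L_0=0$. Then $\nabla U_a$ has Lipschitz constant $(1-\epsilon)L_j/\lambda$. The first two summands of $U_{abc}$ depend on disjoint coordinates. So $\nabla U_{abc}$ has Lipschitz constant at most
$$\big[\max(\tfrac34-\epsilon,\tfrac12)+\tfrac14\big]L_j/\lambda=(1-\epsilon)L_j/\lambda .$$
All these gradients have norm at most one, so variation of the weights in $\operatorname{smax}_\tau$ adds at most $K^3/\tau$. By (5.1), $1/(\epsilon^2\eta)\le K$. We may thus take $L_{j+1}=(1-\epsilon)L_j+K^{4-j}$, which gives
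$$L_J\le2K^4(1-\epsilon)^J . \tag{5.3}$$

*Part 2. Only tails reach ahead.* Number the coordinates from $0$. Call $t$ *live* if all its digits in base $K$ are less than $H$. Let $S_t$ be the space of vectors vanishing at all coordinates $\ge t$. We claim that, for live $t<K^j$ and $x\in S_t$,
$$\Phi_j^\lambda(x)\ge-(1-\eta)\lambda K^j . \tag{5.4}$$
This is clear for $j=0$. At level $j+1$, let $a_0<H$ index the piece containing $t$. Then $T_{a_0}=0$, and by induction
$$U_{a_0}\ge-\lambda K^j(a_0+1-\eta)\ge-\lambda K^jH=-(1-\eta)\lambda K^{j+1}.$$
This proves (5.4).

Keep this $x$ and $t$ at level $j+1$, and put $y_a=\Phi_j^0(x^a)/K^j$. Then $y_{a_0}\ge0$, and $y_a=0$ for $a>a_0$. We show that, for $\lambda>0$, *no active term has an index greater than $a_0$*. There are four cases.

- If $a>a_0$, then $U_a$ and $U_{abc}$ are at most $-\lambda K^j(a_0+1)\le U_{a_0}-\eta\lambda K^j$.
- If $a\le a_0<c$, replacing $c$ by $a_0$ increases $U_{abc}$ by at least $4\epsilon^2\eta\lambda K^j$, by (5.4).
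- If $a<a_0<b$, replacing $b$ by $a_0$ increases $U_{abc}$ by at least $\eta\lambda K^j/8$.
- If $a=c=a_0<b$, then (5.2) gives
$$U_{a_0}-U_{abc}\ge K^j\big[(\tfrac14-\epsilon)y_{a_0}+\lambda(\tfrac12-8\epsilon^2)\big]\ge\lambda K^j/3 .$$

Each of these margins exceeds $\tau$.

*Part 3. Active tails come from few pieces.* In the same setting, fix either the group containing $a_0$ or the preceding group. Let $I_\lambda$ be the set of indices $a$ in this group for which $U_a$ is active in $\Phi^\lambda_{j+1}$. We prove that
$$\sum_{i=0}^{nJ}|I_{2^{-i}}|\le125\,\epsilon^2m\log_2m . \tag{5.5}$$

The tails $T_a$ have a common value $K^jT$ on this group. Let $a\in I_\lambda$. Compare $U_a$ with $U_b$, for $b$ in the same group, and use (5.2). This gives
$$(1-\epsilon)(y_b-y_a)\le\lambda(b-a+5). \tag{5.6}$$
Comparison with any term $U_{abc}$ gives
$$\tfrac14(y_b-y_a)+\epsilon(y_c-T)\le\lambda\big[\tfrac18(b-a)+4\epsilon^2(c-a)+2\big]. \tag{5.7}$$

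Now let $a=\min I_\lambda$ and $b=\max I_\lambda$. If $b-a\ge5$, then (5.6) with the roles exchanged gives $y_b-y_a\ge\lambda(b-a-5)$. Substitution in (5.7) shows that
$$|I_\lambda|\le28+32\epsilon^2(c-a)\qquad\text{whenever }a\le c<H\text{ and }y_c\ge T-7\lambda . \tag{5.8}$$
If $b-a<5$, this bound is trivial.

There is an index $c^*\le a_0$ with $y_{c^*}\ge T$ and $0\le c^*-a\le2m$ for every $a\le a_0$ in our group. For the group containing $a_0$, take $c^*=a_0$. For the preceding group, (5.2) bounds $T$ by the largest $y_c$ in the group of $a_0$, and this largest value is attained at some $c\le a_0$. Consequently
$$|I_\lambda|\le28+64\epsilon^2m . \tag{5.9}$$

To sum over $\lambda$ we need a sharper bound. Suppose that $0<\lambda'\le\lambda/m$, and that $I_\lambda$ and $I_{\lambda'}$ are nonempty, with least elements $a$ and $a'$. If $a'<c^*$, use (5.7) for $\lambda'$ with $b=c=c^*$. It gives
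$$y_{a'}\ge T-2m\lambda'\ge T-2\lambda .$$
This inequality also holds if $a'=c^*$.

If $a'\ge a$, we may therefore take $c=a'$ in (5.8). If $a'<a$, then (5.6) gives $y_a\ge T-7\lambda$, and we may take $c=a$. In the latter case, adding (5.6) for $\lambda$ and for $\lambda'$ gives $(\lambda-\lambda')(a-a')\le5(\lambda+\lambda')$, so $a-a'\le6$. In both cases,
$$|I_\lambda|\le29+32\epsilon^2(a'-a). \tag{5.10}$$

Split the exponents $i$ with $I_{2^{-i}}$ nonempty into residue classes modulo $\log_2m$. Within a class, apply (5.10) to successive members and (5.9) to the last. The differences $a'-a$ telescope to at most $m$. The sum in (5.5) is thus at most $29(nJ+1)+96\epsilon^2m\log_2m$, and (5.5) follows from (5.1).

*Part 4. The angle.* Put $r=K^J$ and $\Phi=\Phi_J^1$. Let $t<r$ be live, let $x\in S_t$, and put $g=\nabla\Phi(x)$. Write $g_{>t}$ for the part of $g$ on the coordinates greater than $t$. We show that
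$$|g_{>t}|\le125\,\epsilon^2\sqrt{\log_2m}\;|g| . \tag{5.11}$$

Expand $g$ by the chain rule. All contributions are nonnegative vectors, and only the parameters $\lambda=2^{-i}$ with $0\le i\le nJ$ occur. By Part 2, coordinates greater than $t$ receive contributions only from tails. More precisely, these tails belong to terms $U_a$ in functions $\Phi^\lambda_{j+1}$ whose coordinates include $t$. The index $a$ lies in one of the two groups of Part 3.

Let $M_j$ be the total weight of these terms at level $j+1$. Their tails contribute at most $e\epsilon M_j/(mK^j)$ to each coordinate of a set $P_j$ of size at most $2mK^j$, and nothing elsewhere. Their other summands place mass $(1-\epsilon)M_j$ on a set $P_j'$. By (5.5), $P_j'$ has size at most $wK^j$, where $w=250\epsilon^2m\log_2m$.

Consider the two families of vectors
$$\mathbf 1_{P_j}/\sqrt{2mK^j}\qquad\text{and}\qquad\mathbf 1_{P_j'}/\sqrt{wK^j}.$$
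The Gram matrix of either family has $(i,j)$ entry at most $K^{-|i-j|/2}$. Its row sums, and hence its norm, are at most $2$. Therefore
$$|g_{>t}|^2\le\frac{4e^2\epsilon^2}{m}\sum_j\frac{M_j^2}{K^j},\qquad\frac{(1-\epsilon)^2}{w}\sum_j\frac{M_j^2}{K^j}\le2|g|^2 .$$
Together these give (5.11).

*Part 5. Conclusion.* Put $\mu=1/(8r^2)$ and $f(x)=\Phi(x)+\frac\mu2|x|^2$. At the point with all coordinates equal to $-8r$, $f$ equals $-4r$. For live $t$, (5.4) gives $f\ge\Phi\ge-r$ on $S_t$. Since $f(0)=0$,
$$\operatorname{gap}(x)\ge\tfrac34\operatorname{gap}(0),\qquad x\in S_t . \tag{5.12}$$

For such $x$, convexity gives $\langle g,x\rangle\ge\Phi(x)\ge-r$. Also $|g|^2\ge1/r$. Hence $\langle\nabla f(x),g\rangle\ge\frac78|g|^2$, so $|\nabla f(x)|\ge\frac78|g|$. By (5.11),
$$|(\nabla f(x))_{>t}|\le150\,\epsilon^2\sqrt{\log_2m}\;|\nabla f(x)| .$$

If $x\in S_t$ for some live $t$, take the least such $t$. Let $d(x)$ be the normalized restriction of $\nabla f(x)$ to the coordinates $\le t$. At all other points use the gradient direction, or any unit vector at the minimizer. Then (A2) holds provided that
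$$150\,\epsilon^2\sqrt{\log_2m}\le\sin\theta . \tag{5.13}$$

List the $H^J$ live coordinates as $0=t_0<t_1<\cdots$. By induction, after $k<H^J$ rounds every known vector lies in $S_{t_k}$. By (5.12), a procedure satisfying (2.1) must use at least $H^J$ rounds with probability at least $\frac13$. Its expected number of rounds is therefore at least $K^J/(3e)$.

By (5.3), the condition number of $f$ is at most
$$1+16K^{2J+4}(1-\epsilon)^J\le K^{2J+5}(1-\epsilon)^J .$$

It remains to choose the parameters. Put $\ell=\log\kappa$ and $h=\lceil\ell\rceil$. Let $m$ be the power of two in $[\ell^4,2\ell^4)$. Let $\epsilon\le1/100$ be the largest power of two satisfying (5.13). Let $J$ be the largest integer with $K^{2J+5}(1-\epsilon)^J\le\kappa$. For large $\kappa$ we have $K\le3\ell^5$ and $J\le\ell$, and for an absolute $c_1>0$,
$$\epsilon\ge c_1\sqrt\theta\,(\log\ell)^{-1/4},\qquad J\ge c_1\ell/\log\ell .$$
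Since $\theta\ge\ell^{-2}$, we have $n=O(\log\ell)$ and $\epsilon^2m\ge c_1^2\ell^2/\sqrt{\log\ell}$. Thus (5.1) holds.

The maximality of $J$ gives $K^J\ge\sqrt\kappa\,K^{-7/2}e^{\epsilon J/2}$. Hence, for large $\kappa$,
$$R(\kappa,\theta)\ge\frac{K^J}{3e}\ge\sqrt\kappa\,\ell^{-18}\exp\big\{\tfrac12c_1^2\sqrt\theta\,\ell\,(\log\ell)^{-5/4}\big\}.$$
At $\theta=(\log\ell)^5/\ell^2$ the exponent is of order $(\log\ell)^{5/4}$. The last assertion of the theorem follows by monotonicity in $\theta$. ∎
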